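# Adaptive efficient inference on the spatial effect in partially linear spatial autoregressive models with infinite-variance errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the spatial parameter of a partially linear spatial autoregressive model whose unknown error law may have infinite variance or no mean. The weights are sparse and row-standardized, and either they are symmetric before standardization or the spatial parameter is positive. The covariates are i.i.d., square integrable and independent of the errors. The error density is positive, has finite Fisher information for location and scale, and has tails in Feller's class. We show that the optimal rate is $n^{-1/\alpha}$ for power tails of index $\alpha<2$, where the likelihood need not be asymptotically Gaussian. From the data alone we construct a distribution for the spatial parameter. When the variance is infinite, it merges in total variation with the local posterior of an oracle who knows the error density, the regression coefficients and the nonparametric component. Its quantiles give asymptotically exact confidence intervals, and its Bayes rules attain the oracle's local average risk for every bounded loss. The same procedure is semiparametrically efficient when the variance is finite. No tail index is estimated.

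**Keywords** Adaptive estimation · Infinite variance · Semiparametric spatial autoregressive models · Oracle property · Pitman estimator

## 1 Introduction

The theory of spatial autoregressive models rests largely on moment conditions and normal limits; see Lee (2004) for the linear model and Su and Jin (2010) for the partially linear one. Robinson (2010) and Lee and Robinson (2020) adapt to an unknown error density when moments are finite and the spatial weights tend to zero. Kreuzer et al. (2017) allow heavy tails within the Student family.

Wang et al. (2023) sought a procedure for the partially linear model that is both efficient and insensitive to the error distribution. They combine an orthogonal projection with the exponential squared loss, and penalize the spatial parameter in order to decide whether a spatial effect is present. Their experiments examine how small an effect can be identified, and they also try Cauchy errors. Their root-$n$ theory, however, assumes a third moment for the spatial lag. This leaves two questions. What is the best possible inference on the spatial effect under such errors? Can it be attained without knowing the error law?

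Time series results suggest that the answer is not a root-$n$ theory. M-estimators in autoregressions with tail index $\alpha<2$ converge at about the rate $n^{-1/\alpha}$, with limits driven by a Poisson process (Davis et al. 1992). So does maximum likelihood in the parametric stable family (Andrews et al. 2009). Downweighting large observations restores normality but returns to the root-$n$ rate (Ling 2005).

Classical adaptive estimation (Bickel 1982; Drost et al. 1997) relies on a quadratic log-likelihood, which is not available here. The closest precedent for our approach is Koul and Pflug (1990), who constructed weakly adaptive Pitman-type estimators in another non-Gaussian experiment, the explosive autoregression. We know of no published efficiency bound or adaptive procedure for a spatial autoregression with infinite variance.

We answer both questions under Assumptions 1–5 below. A large error shifts the responses of its neighbours in proportion to the spatial parameter, so a few units may carry nearly all the information. We treat these units by an estimated likelihood and the others by an estimated Gaussian approximation. With infinite variance, the result is asymptotically as good as knowing every nuisance parameter. This case is the main contribution. Finite variance is included so that the user need not know which case applies. The use of a normalized likelihood is due to Pitman (1939), and we use sample splitting and Le Cam's discretization as in Bickel (1982).

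Section 2 defines the procedure and Sect. 3 states its properties. Section 4 specifies the nuisance estimates and tuning parameters, Sect. 5 gives an example, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Methodology

Consider the model

$$Y_i=\rho\sum_{j=1}^n w_{ij}Y_j+X_i^T\beta+g(U_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The matrix $W=(w_{ij})$ is known, and $\rho$ lies in a compact interval $\Theta\subset(-1,1)$. The vector $\beta\in\mathbb R^p$, the function $g$ and the error density $f$ are unknown and do not depend on $n$. By moving a constant into $g$, we give $f$ median zero.

Put $Z_i=(X_i,U_i)$, $m(Z_i)=X_i^T\beta+g(U_i)$ and $\xi_i=m(Z_i)+\epsilon_i$. For $t\in\Theta$ let

$$e(t)=Y-tWY,\qquad G(t)=W(I-tW)^{-1},\qquad \bar G(t)=n^{-1}\operatorname{tr}G(t),$$

and let $A(t)$ be $G(t)$ with its diagonal set to zero. Note that $WY=G(t)e(t)$.

We begin with the initial estimator

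$$(\tilde\rho,\tilde\mu)\in\arg\min_{t\in\Theta,\ \mu\in\mathbb R}\sum_{i=1}^n k_i(t)\,|e_i(t)-\mu|,\qquad k_i(t)=\exp\Big\{\sum_{l\ge1}\frac{t^l(W^l)_{ii}}{l}\Big\}. \tag{2}$$

Since $k_i'/k_i=G_{ii}$, the weight $k_i$ cancels the feedback of $\xi_i$ on $(WY)_i$. This is a unit-by-unit version of the Jacobian correction used in least absolute deviation estimation of noncausal time series (Wu and Davis 2010).

Next fix a base point $t$, a scale $a>0$ and a small threshold $\eta$. Define

$$x=\frac{A(t)e(t)}a,\quad u_i=\max\{-\eta,\min(x_i,\eta)\},\quad b_i=x_i-u_i,\quad v_i=\Big(u_i-\bar u,\ \frac{G_{ii}(t)-\bar G(t)}a\Big)^T, \tag{3}$$

where $\bar u$ is the average of the $u_i$. Let $\hat p(y|z)$ estimate $f(y-m(z))$, and let $\hat s(z,y)\in\mathbb R^2$ estimate its location and scale scores. Both are specified in Sect. 4. Write $\hat s^{(i)}=\hat s(Z_i,e_i(t))$ and $\hat{\mathcal I}=n^{-1}\sum_i\hat s^{(i)}\hat s^{(i)T}$, and set

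$$\hat S=\sum_iv_i^T\hat s^{(i)},\qquad \hat J=\sum_iv_i^T\hat{\mathcal I}v_i+2\hat{\mathcal I}_{11}\sum_ib_iu_i+\frac{\operatorname{tr}\{A(t)^2\}}{a^2},\qquad \hat R(h)=\prod_i\frac{\hat p(e_i(t)-hb_i\,|\,Z_i)}{\hat p(e_i(t)\,|\,Z_i)}. \tag{4}$$

The estimated likelihood of the parameter value $t+h/a$ is

$$\hat L_{t,a}(h)=\exp\big(h\hat S-h^2\hat J/2\big)\,\hat R(h)\,1\{|h|\le\eta^{-1/2}\}. \tag{5}$$

Finally, take $\hat a=2^{\lfloor\log_2\|Y\|\rfloor}$. Let $\hat t$ be the multiple of $1/\hat a$ nearest to $\tilde\rho$, or $\tilde\rho$ itself if that multiple is outside $\Theta$. Our output $\hat\Pi$ is the law of $\hat t+h/\hat a$ when $h$ has density proportional to $\hat L_{\hat t,\hat a}$.

## 3 Large sample and oracle properties

The true value $\rho$ may depend on $n$, but stays in a compact subset of the interior of $\Theta$. We impose the following conditions, with a constant $C_0$ free of $n$.

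**Assumption 1.** $W$ is nonnegative, with zero diagonal and unit row sums, and $\sum_{i,j}w_{ij}^2\ge n/C_0$. The absolute column sums of $W$ and of $(I-tW)^{-1}$, $t\in\Theta$, are at most $C_0$.

**Assumption 2.** Either $W$ is a row-standardized symmetric matrix, or $\Theta\subset[0,1)$.

**Assumption 3.** The pairs $(Z_i,\epsilon_i)$ are i.i.d. with a fixed law, $\epsilon_i$ is independent of $Z_i$, $E\|X_i\|^2<\infty$, $U_i\in[0,1]$, and $g$ is Lipschitz.

**Assumption 4.** $f$ is positive and absolutely continuous, and $\int(1+y^2)f'(y)^2/f(y)\,dy<\infty$.

**Assumption 5.** $\limsup_{y\to\infty}y^2P(|\epsilon|>y)/E[\epsilon^21\{|\epsilon|\le y\}]<\infty$.

The lower bound in Assumption 1 is our meaning of sparse. It holds when each unit has boundedly many neighbours. Assumption 2 is used only through its consequence $G_{ij}(t)G_{ji}(t)\ge0$. Assumption 4 requires no moment of $\epsilon$. Assumption 5 is the condition of Feller (1967), which holds for finite variance and for regularly varying tails of any index $\alpha>0$. All Student laws, symmetric stable laws and finite normal mixtures are covered. Symmetry of $f$ is not assumed.

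Define $a_n$ by

$$nE\min(1,\epsilon^2/a_n^2)=1. \tag{6}$$

Then $a_n^2/n\to E\epsilon^2\in(0,\infty]$. If $P(|\epsilon|>y)\asymp y^{-\alpha}$, then $a_n\asymp n^{1/\alpha}$ for $\alpha<2$ and $a_n\asymp\sqrt{n\log n}$ for $\alpha=2$.

The benchmark is an oracle who faces only the one-parameter family

$$P_t:\quad Y=tWY+\mu_t\mathbf 1+\sigma_t\xi,\qquad \mu_t=-(t-\rho)\nu,\quad \sigma_t=1-(t-\rho)\gamma . \tag{7}$$

If $E\epsilon^2=\infty$, we take $\gamma=\nu=0$, so that **the oracle knows $f$, $\beta$ and $g$ exactly**. If $E\epsilon^2<\infty$, we take $\gamma=\bar G(\rho)$ and $\nu=\{(1-\rho)^{-1}-\gamma\}E\xi_1$. In both cases (7) is a submodel of (1) for $t$ near $\rho$, and $P_\rho$ is the true law. Let $\Pi_H$ be the oracle's posterior under the uniform prior on $\Theta_H=[\rho-H/a_n,\rho+H/a_n]$.

**Theorem 1** *Under Assumptions 1–5, $\tilde\rho-\rho=O_p(1/a_n)$.*

**Theorem 2** (*Oracle property*) *Under Assumptions 1–5, with the choices of Sect. 4,*

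$$\lim_{H\to\infty}\limsup_{n\to\infty}E_\rho\,d_{TV}(\hat\Pi,\Pi_H)=0 .$$

**Theorem 3** *Under the conditions of Theorem 2, the following hold.*

(a) *Optimal rate: every quantile of $\hat\Pi$ of fixed order in $(0,1)$ is $\rho+O_p(1/a_n)$. If $a_n(t-\rho)$ is bounded, then $P_t$ and $P_\rho$ are mutually contiguous. If it tends to zero, then $d_{TV}(P_t,P_\rho)\to0$.*

(b) *Efficiency: let $\ell_n(d,t)\in[0,1]$ be any loss functions, and let the rule $\hat d$ minimize $\int\ell_n(d,t)\hat\Pi(dt)$ to within $1/n$. Put $\mathcal R_{n,H}(d)=\frac{a_n}{2H}\int_{\Theta_H}E_t\ell_n(d,t)\,dt$. Then*

$$\lim_{H\to\infty}\limsup_{n\to\infty}\big\{\mathcal R_{n,H}(\hat d)-\inf_d\mathcal R_{n,H}(d)\big\}=0,$$

*where the infimum includes all rules that use knowledge of the family (7).*

(c) *Exact coverage: under $P_\rho$, $\hat\Pi((-\infty,\rho])$ converges in law to the uniform distribution on $[0,1]$.*

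Part (b) compares risks themselves, not only their orders. For example, for any sequence of lengths, the interval of that length with the largest $\hat\Pi$-mass has asymptotically the best local average coverage that the oracle can achieve.

The theorem also determines which spatial effects can be identified. Suppose that $0$ is interior to $\Theta$, and declare an effect when $0$ lies outside the central 95% interval of $\hat\Pi$. This test has asymptotic size 5%, and its power tends to one when $a_n|\rho|\to\infty$. Effects of size $o(1/a_n)$ are undetectable even by the oracle.

## 4 Algorithm and choice of tuning parameters

### 4.1 The choice of tuning parameters

We take $\eta=(\log n)^{-1/3}$, a training set $T=\{1,\dots,n_0\}$ with $n_0=\lfloor n^{1/3}\rfloor$, and a bandwidth $\lambda=n_0^{-1/(2p+8)}$. These choices are made for short proofs. None depends on $f$.

### 4.2 The density and score estimates

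Let $T(z)=\{j\in T:\|Z_j-z\|\le\lambda\}$ and

$$\hat p(y|z)=\frac1n+\frac{\#\{j\in T(z):|e_j(t)-y|\le\sqrt\lambda\}}{2\sqrt\lambda\,\max\{1,\#T(z)\}} .$$

The two components of $\hat s(z,y)$ are

$$\frac2\eta\bigg[\Big\{\frac{\hat p(y-\eta|z)}{\hat p(y|z)}\Big\}^{1/2}-1\bigg],\qquad \frac2\eta\bigg[\Big\{\frac{(1-\eta)\hat p((1-\eta)y|z)}{\hat p(y|z)}\Big\}^{1/2}-1\bigg],$$

each clipped to $[-\log n,\log n]$. The computation has three steps.

Step 1. Solve (2) by a search over $t$. For fixed $t$, the optimal $\mu$ is a weighted median.

Step 2. Compute $(\hat t,\hat a)$, and then $\hat p$ and $\hat s$ from $e(\hat t)$.

Step 3. Evaluate and normalize (5).

## 5 An example

Take the weights of Case (1991), used by Wang et al. (2023) with $N=5$. Units form groups of fixed size $N\ge2$, and $w_{ij}=1/(N-1)$ for distinct members of a group. Assumptions 1 and 2 hold, and the nonzero entries of $A(\rho)$ equal $\kappa=\{(1-\rho)(N-1+\rho)\}^{-1}$.

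**Corollary 1** *For these weights, let $\rho$ be fixed and let Assumptions 3 and 4 hold. Suppose that $P(|\epsilon|>y)$ is regularly varying with index $-\alpha\in(-2,0)$ and that $P(\epsilon>y)/P(|\epsilon|>y)\to\pi_+$. Choose $a$ with $nP(|\epsilon|>a)=1$. Then under $P_\rho$, in finite-dimensional distributions,*

$$\frac{dP_{\rho+h/a}}{dP_\rho}\ \Longrightarrow\ \prod_{k\ge1}\prod_{l=1}^{N-1}\frac{f(\epsilon_{kl}-h\kappa\,\delta_k\Gamma_k^{-1/\alpha})}{f(\epsilon_{kl})}.$$

*Here the $\Gamma_k$ are the arrival times of a unit Poisson process, the $\delta_k$ are i.i.d. signs with $P(\delta_k=1)=\pi_+$, and the $\epsilon_{kl}$ are i.i.d. with density $f$. The three families are independent.*

The limit involves the whole density $f$, not only its Fisher information. This is why (5) contains the factor $\hat R$. For Cauchy errors $a\asymp n$, so a root-$n$ confidence interval is too long by a factor of order $\sqrt n$.

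## 6 Conclusion

Under Assumptions 1–5, infinite variance makes the spatial effect estimable faster than root-$n$, and ignorance of $f$, $\beta$ and $g$ then costs nothing asymptotically. One procedure is efficient and correctly calibrated for both finite and infinite variance.

The results hold for each fixed $f$, and we make no claim about finite-sample accuracy. They concern heavy-tailed errors that propagate through the model, not recording errors added to $Y$. Dense weights, discontinuous densities such as the exponential, and selection among the components of $\beta$ are not treated.

## Appendix

Throughout, $c$ and $C$ are positive constants free of $n$. Let $\omega_i=(Z_i,\xi_i)$ have law $P$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. The symbols $E_i$ and $\operatorname{Var}_i$ refer to integration over $\omega_i$ alone. By Assumption 4, $\sqrt f$ has a square integrable derivative, so $f$ is bounded and Hölder of order $1/2$.

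Let $Q(y)=E\min(1,\epsilon^2/y^2)$. Since $Q'(y)=-2y^{-3}E[\epsilon^21\{|\epsilon|\le y\}]$, Assumption 5 gives $-yQ'(y)\ge cQ(y)$ for $y\ge1$. Hence

$$Q(Ky)\le K^{-c}Q(y),\qquad K,y\ge1. \tag{8}$$

In particular $P(|\epsilon|>y)\le Cy^{-c}$. As $Em(Z)^2<\infty$ and $a_n^2\ge cn$, we also have $\max_j|\xi_j|=O_p(a_n)$ and $nE\min(\xi_1^2,M^2a_n^2)\le CM^2a_n^2$ for $M\ge1$. Thus $\|\xi\|=O_p(a_n)$.

A *design* is a vector $x=A(\mu\mathbf 1+\sigma\xi)/a$ with nonrandom $A,\mu,\sigma,a$, where $a\asymp a_n$, $\mu$ and $\sigma$ are bounded, and $A$ has zero diagonal and bounded absolute row and column sums. Then $\|x\|=O_p(1)$, and $x_i$ is independent of $\omega_i$. We define $u$ and $b$ from $x$ by (3).

**Truncation convention.** In moment calculations, we clip the $\xi_j$ appearing inside $x$ at $\pm Ma_n$. This changes $x$ with arbitrarily small probability when $M$ is large, so conclusions in probability are unaffected. Constants may depend on $M$. If $\Delta_{ij}$ is the change in $x_i$ when $\omega_j$ is replaced by an independent copy, then

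$$Ex_i^2\le C/n,\qquad \sum_jE\Big(\sum_i|\Delta_{ij}|\Big)^2\le C. \tag{9}$$

For fixed $\theta>0$ and any finite measurable $\phi$, the expected number of $i$ with $|x_i|>\theta$ and $|\phi(\omega_i)|\ge K$ is at most $C\theta^{-2}P(|\phi|\ge K)$. Therefore

$$\sum_{i:|x_i|>\theta}\{1+|\phi(\omega_i)|\}=O_p(1). \tag{10}$$

**Lemma 1** *If $A=A(t)$ and $\sigma\to1$, then $1/\|x-\bar x\mathbf 1\|=O_p(1)$.*

*Proof* The identity $W=G-tGW$ and $w_{ii}=0$ give $|G_{ii}|\le C\max_k|A_{ik}|$, and then $\max_jw_{ij}\le C\max_k|A_{ik}|$. Also $\sum_i\max_jw_{ij}\ge\sum_{i,j}w_{ij}^2\ge n/C_0$. So $cn$ rows of $A$ contain an entry of modulus at least $c$. Because column sums are bounded, the same is true of $cn$ columns. After subtracting their means, which are $O(1/n)$, these columns $A_j^0$ have norm at least $c$.

Let $\mathcal N$ be an independent standard normal vector. By Markov's inequality, with probability at least $1-C/K$ we have both

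$$|\mathcal N^T(x-\bar x\mathbf 1)|\le K\|x-\bar x\mathbf 1\|\quad\text{and}\quad\#\{j:|\mathcal N^TA^0_j|\ge1/K\}\ge cn .$$

For independent variables $V_j$ with independent copies $V_j'$, the inequality of Esseen (1968) states that

$$\sup_yP\Big(\Big|\sum_jV_j-y\Big|\le r\Big)\le C\Big\{\sum_jE\min\big(1,(V_j-V_j')^2/r^2\big)\Big\}^{-1/2}.$$

Apply it to the untruncated sum $\mathcal N^T(x-\bar x\mathbf 1)$, given $\mathcal N$ and the covariates. Since $\epsilon$ has median zero, $P(|\epsilon-\epsilon'|>y)\ge P(|\epsilon|>y)/2$. For small $\theta$ and large $n$, (6) and (8) now give

$$P(\|x-\bar x\mathbf 1\|\le\theta)\le C/K+C\{nQ(CK^2\theta a_n)\}^{-1/2}\le C/K+C(K^2\theta)^c .$$

Let $\theta\to0$ and then $K\to\infty$. □

**Lemma 2** (a) *If $F_1,\dots,F_n$ are square integrable and $E_iF_i=0$, then $E(\sum_iF_i)^2\le\sum_{i,j}E\operatorname{Var}_jF_i$.*

(b) *Suppose that $\phi_i(y;\cdot)$ has $P$-mean zero, $\|\phi_i(y;\cdot)-\phi_i(y';\cdot)\|_P\le K|y-y'|$ and $\|\phi_i(0;\cdot)\|_P\le K/\sqrt n$. Then $E\{\sum_i\phi_i(x_i;\omega_i)\}^2\le CK^2$.*

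*Proof* The operators $1-E_i$ are commuting orthogonal projections, so $EF_iF_j=E[(F_i-E_jF_i)(F_j-E_iF_j)]$. The inequality $2yz\le y^2+z^2$ gives (a). In (b), the term $(i,i)$ is at most $2K^2(n^{-1}+Ex_i^2)$, and the term $(i,j)$ with $j\neq i$ is at most $K^2E\Delta_{ij}^2$. Now use (9). □

The next lemma bounds the score of the clipped design in terms of its own information, even when that information vanishes.

**Lemma 3** *Allow any threshold $\eta\in[(\log n)^{-1/3},1]$, and put $V=\sum_i(u_i-\bar u)^2$. There is a nonrandom $q\le\sum_iEu_i^2$ such that, for large $n$, $E|V-q|\le C\eta$ and*

$$E\Big|\sum_i\kappa_i(u_i-\bar u)\phi(\omega_i)\Big|\le C\max_i|\kappa_i|\,\|\phi\|_P\sqrt{q+\eta}$$

*for all nonrandom $\kappa_i$ and all $\phi$ with $P$-mean zero.*

*Proof* Let $u_0=E\bar u$ and $q=\sum_iE(u_i-u_0)^2$. The Efron–Stein inequality and (9) give $\operatorname{Var}(\sum_iu_i)\le C$ and $\operatorname{Var}\{\sum_i(u_i-u_0)^2\}\le C\eta^2$. This proves the first claim. It also lets us replace $\bar u$ by $u_0$ in the second. By Lemma 2(a), it then suffices to show that

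$$\sum_{i,j}E\min(\eta^2,\Delta_{ij}^2)\le C(q+\eta). \tag{11}$$

For fixed $i$, the $\Delta_{ij}$ are independent with nonnegative characteristic functions. Their sum has the law of $x_i-x_i'$, where $x_i'$ is an independent copy. For $0\le y\le1/\eta$, (9) gives $E\cos y(x_i-x_i')\ge1/2$, and so

$$\sum_j(1-E\cos y\Delta_{ij})\le-\log E\cos y(x_i-x_i')\le4E\min\{1,(x_i-x_i')^2/\eta^2\}.$$

Averaging over $y$ yields $\sum_jE\min(\eta^2,\Delta_{ij}^2)\le CE\min\{\eta^2,(x_i-x_i')^2\}$. The last minimum is at most $4(u_i-u_i')^2+\eta^21\{|x_i|,|x_i'|>\eta/2\}$, whose mean is at most $8\operatorname{Var}u_i+C/(n\eta)^2$. Summing over $i$ gives (11). □

**Proof of Theorem 1** Let $m_0$ be the median of $\xi_1$ and put $\zeta_i=\xi_i-m_0$. This variable has a positive, bounded, continuous density. Write $G=G(\rho)$ and $x=A(\rho)\zeta/a_n$. Given $(t,\mu)$, put

$$\delta=\rho-t,\qquad h_1=a_n\delta,\qquad h_2=\sqrt n\{m_0+\delta m_0/(1-\rho)-\mu\}.$$

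As $G\mathbf 1=(1-\rho)^{-1}\mathbf 1$, we have

$$e_i(t)-\mu=(1+\delta G_{ii})\zeta_i+y_i(h),\qquad y_i(h)=h_1x_i+h_2/\sqrt n .$$

By Assumption 2, $(1/k_i)''=-k_i^{-1}\sum_{j\ne i}G_{ij}(t)G_{ji}(t)\le0$. The tangent inequality at $\rho$ gives $k_i(t)(1+\delta G_{ii})\ge k_i(\rho)$, and in particular $c\le1+\delta G_{ii}\le C$.

Let $\varphi_i(y)=|\zeta_i+y|-|\zeta_i|$. The criterion (2) at $(t,\mu)$ exceeds its value at $(\rho,m_0)$ by at least $\sum_ik_i(\rho)\varphi_i\{y_i(h)/(1+\delta G_{ii})\}$. Since $\varphi_i$ is convex and vanishes at zero, for $\|h\|\ge CK_1$ this is at least $\|h\|F(t,h/\|h\|)$, where

$$F(t,h)=K_1^{-1}\sum_i\kappa_i(t)\varphi_i(K_1y_i(h)),\qquad \kappa_i(t)=\frac{k_i(\rho)}{1+(\rho-t)G_{ii}} .$$

It suffices to find a constant $K_1$ for which, with arbitrarily high probability, $F>0$ for all $t\in\Theta$ and $\|h\|=1$.

In this proof only, split $x=u+b$ at a fixed small threshold $\eta$, and let $y_i^0=h_1u_i+h_2/\sqrt n$. Write $\varphi_i(y)=y\operatorname{sgn}\zeta_i+\vartheta_i(y)$, where $\vartheta_i$ is convex and nonnegative. The function $\varphi_i$ is 1-Lipschitz, is superadditive on arguments of equal sign, and satisfies $\varphi_i(y)\ge|y|-2|\zeta_i|$. Hence, for $K_1\ge K_0$,

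$$F\ge\sum_i\kappa_i(t)y_i^0\operatorname{sgn}\zeta_i+c\Psi(h)+c|h_1|\|b\|-C\sum_{i:b_i\ne0}\Big(\frac{|\zeta_i|}{K_1}+\frac1{\sqrt n}\Big), \tag{12}$$

where $\Psi(h)=K_0^{-1}\sum_i\vartheta_i(K_0y_i^0)$.

For the first term, decompose $y^0$ orthogonally into $h_1(u-\bar u\mathbf 1)$ and a constant vector. Bound each supremum over $t$ by the absolute value at $\rho$ plus the integral of the absolute derivative. The $\kappa_i$ and $\kappa_i'$ are bounded, so Lemma 3 applies to the first part, and the second is a sum of independent terms. With arbitrarily high probability, the first term of (12) is therefore at least $-K(\|y^0\|+\sqrt\eta)$ for all $t$ and $h$, with $K$ free of $\eta$, $K_0$ and $K_1$.

For the second term, let $\bar\Psi=K_0^{-1}\sum_iE_i\vartheta_i(K_0y_i^0)$. We have $E\vartheta_i(y)\le Cy^2$ and $\|\vartheta_i'(y)\|_P\le C|y|^{1/2}$ for all $y$, and $E\vartheta_i(y)\ge cy^2$ for $|y|\le1$. Thus $\bar\Psi\ge cK_0\|y^0\|^2$ for small $\eta$, and Lemma 2(b) gives $\Psi(h)-\bar\Psi(h)=O_p(\sqrt{K_0\eta})$ for each $h$.

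Both $\Psi$ and $\bar\Psi$ are convex and nonnegative, with means at most $CK_0$ at the corners of $[-2,2]^2$. Their Lipschitz constants on the unit disc are therefore $O_p(K_0)$, uniformly in $\eta$. A finite net shows that $\sup_{\|h\|=1}|\Psi-\bar\Psi|\to0$ in probability as $n\to\infty$ and then $\eta\to0$.

By (10), the last term of (12) is small for fixed $\eta$ and large $K_1$ and $n$. Also $cK_0z^2-Kz\ge cz-(K+c)^2/(4cK_0)$. Given $\theta>0$, choose $K_0$, then $\eta$, then $K_1$. With arbitrarily high probability,

$$F\ge c(\|y^0\|+|h_1|\|b\|)-\theta\ge c\|y(h)\|-\theta .$$

The Gram matrix of $x$ and $\mathbf 1/\sqrt n$ has trace $\|x\|^2+1$ and determinant $\|x-\bar x\mathbf 1\|^2$. By Lemma 1, $\min_{\|h\|=1}\|y(h)\|$ is bounded away from zero in probability. Taking $\theta$ small completes the proof. □

We now expand the likelihood. Put $s_1=-f'(\epsilon)/f(\epsilon)$, $s_2=\xi s_1-1$, $s=(s_1,s_2)^T$ and $\mathcal I=Ess^T$. This matrix is finite by Assumptions 3 and 4. It is nonsingular, because a linear relation would make $f$ constant or proportional to $1/|y-y_0|$ on a half-line. For $d<1$ let

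$$r(y,d;\omega)=\Big\{\frac{(1-d)f((1-d)\xi-y-m(Z))}{f(\xi-m(Z))}\Big\}^{1/2}-1 .$$

Finite location and scale information make $(y,d)\mapsto r$ continuously differentiable in $L^2(P)$, with derivative $s/2$ at zero. Moreover $2Er=-Er^2$.

**Lemma 4** *Let $y_i=\phi_i(x_i)$, where the $\phi_i$ are nonrandom and uniformly Lipschitz. Let the $d_i$ be nonrandom, with $|\phi_i(0)|+|d_i|\le C/\sqrt n$. Put $r_i=r(y_i,d_i;\omega_i)$, $l_i=(y_i,d_i)s(\omega_i)$ and $\chi_i=\min\{1,(2-|x_i|/\theta)_+\}$. Then, as $n\to\infty$ and then $\theta\to0$,*

$$\sum_i\chi_i\{2\log(1+r_i)-l_i+\tfrac12E_il_i^2\}\to0\quad\text{in probability}.$$

*Proof* All limits are taken in the stated order, and all sums and maxima are over $|x_i|\le2\theta$. Let $r_i^0=r_i-l_i/2$. On $\|(y,d)\|\le C\theta$, the map $r-(y,d)s/2$ has an $L^2(P)$-Lipschitz constant that tends to zero with $\theta$. Lemma 2(b) and (9) therefore give

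$$\sum\chi_i(r_i^0-E_ir_i^0)\to0,\qquad\sum\{(r_i^0)^2+E_i(r_i^0)^2\}\to0,\qquad\sum(l_i^2+E_il_i^2)=O_p(1).$$

Split each entry of $ss^T-\mathcal I$ into a bounded centred function and a function of small $L^1$ norm. The first contributes $O_p(\theta)$ to $\sum\chi_i(l_i^2-E_il_i^2)$ by Lemma 2(b), and the second has a small contribution in mean by (9). So this sum tends to zero.

For $z>0$ we have $P(\max|l_i|>z)\le Cz^{-2}E[\|s\|^21\{\|s\|>z/(C\theta)\}]\to0$, and hence $\max|r_i|\to0$. Finally,

$$2\log(1+r_i)=l_i+2(r_i^0-E_ir_i^0)-E_ir_i^2-r_i^2+O(|r_i|^3),$$

and both $\sum\chi_ir_i^2$ and $\sum\chi_iE_ir_i^2$ differ negligibly from $\frac14\sum\chi_iE_il_i^2$. □

Call nonrandom sequences $(t,a)$ *admissible* if $t-\rho=O(n^{-1/3})$ and $a\asymp a_n$. In Lemmas 5–7 and 9 we fix an admissible pair and work under $P_t$. Then $e(t)=\mu_t\mathbf 1+\sigma_t\xi$, so $x$ in (3) is a design. Let $S$ and $J$ be given by (4) with $s(\omega_i)$ and $\mathcal I$ in place of their estimates, and put

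$$R(h)=\prod_i\frac{f(\epsilon_i-hb_i)}{f(\epsilon_i)},\qquad L(h)=\frac{dP_{t+h/a}}{dP_t}.$$

Lemma 3 and $\|x\|=O_p(1)$ show that $S$ and $J$ are $O_p(1)$.

**Lemma 5** *For every bounded sequence $h$, $\log L(h)=O_p(1)$ and*

$$\log L(h)=hS-h^2J/2+\log R(h)+o_p(1).$$

*Proof* Let $\delta=h/a$, $t'=t+\delta$, $G=G(t)$ and $A=A(t)$. Since $(WY)_i=ax_i+G_{ii}e_i(t)$, we have $\{e_i(t')-\mu_{t'}\}/\sigma_{t'}=(1-d_i)\xi_i-y_i$, with

$$y_i=\frac h{\sigma_{t'}}\Big(x_i+\frac{\mu_tG_{ii}-\nu}a\Big),\qquad d_i=\frac h{\sigma_{t'}}\,\frac{\sigma_tG_{ii}-\gamma}a .$$

Here $1-d_i=\sigma_t(1-\delta G_{ii})/\sigma_{t'}$. A change of variables gives

$$\log L(h)-2\sum_i\log(1+r_i)=\log\det(I-\delta G)-\sum_i\log(1-\delta G_{ii})=-\tfrac12\delta^2\operatorname{tr}A^2+O(n|\delta|^3),$$

and $n|\delta|^3\to0$. Lemma 2(b) gives $\sum\chi_il_i=O_p(1)$. The terms with $|x_i|>\theta$ are controlled by (10) and the continuity of $\log f$. So Lemma 4 implies $\log L(h)=O_p(1)$.

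Apply Lemma 4 both to $(y_i,d_i)$ and to $(hb_i,0)$, and subtract. For fixed $\theta$, the omitted terms have $|x_i|>\theta$. They cancel up to $o_p(1)$ by (10), since $\max_i(|y_i-hb_i|+|d_i|)=o_p(1)$. Thus

$$2\sum_i\log(1+r_i)=\log R(h)+\sum_i(y_i-hb_i,d_i)s(\omega_i)-\frac12\sum_i\{(y_i,d_i)\mathcal I(y_i,d_i)^T-h^2\mathcal I_{11}b_i^2\}+o_p(1). \tag{13}$$

We claim that

$$\sqrt n\,|\bar u-\nu/a|+\sqrt n\,|\bar G(t)-\gamma|/a=o_p(1). \tag{14}$$

As $\sum_i|b_i|\le\|x\|^2/\eta$, we may replace $\bar u$ by $\bar x$. With finite variance, $a\bar x$ has mean $\nu+o(1)$ and variance $O(1/n)$, and $\bar G(t)-\gamma\to0$. With infinite variance, $\sqrt n/a\to0$ and, for every $K$,

$$E\min(|\xi_1|,Ma_n)\le K+C(a/\sqrt n)P(|\xi_1|>K)^{1/2}.$$

This gives $\sqrt nE|\bar x|\to0$. So (14) holds in both cases.

By (14), and because $\sum_ix_is_1(\omega_i)=O_p(1)$ and $\sum_is_1(\omega_i)=O_p(\sqrt n)$, we may replace $(y_i,d_i)$ in (13) by $h\{v_i^T+(b_i,0)\}$. The remaining differences are nonrandom and uniformly $o(n^{-1/2})$. In the quadratic term, the products of $b_i$ with $\bar u$ and with $v_{i2}$ sum to $O_p(n^{-1/2}/\eta)$. What is left is the stated expansion. □

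Applying Lemma 5 at the base point $t'$ shows that $\log L(h)=O_p(1)$ under $P_{t'}$ as well. Hence $P_t$ and $P_{t'}$ are mutually contiguous. Since $E_t[L1\{L>K\}]=P_{t'}(L>K)$, we also have, for each $H$,

$$\lim_{K\to\infty}\limsup_n\sup_{|h|\le H}E_t[L(h)1\{L(h)>K\}]=0. \tag{15}$$

**Lemma 6** *Let $Z_0$ be an independent covariate. With probability at least $1-C\lambda$,*

$$\sup_y|\hat p(\mu_t+\sigma_ty\,|\,Z_0)-f(y-m(Z_0))|\le C\lambda^{1/4}. \tag{16}$$

*Moreover, $\tilde s(\omega)=\hat s(Z,\mu_t+\sigma_t\xi)$ satisfies $E\|\tilde s-s\|_P^2\to0$.*

*Proof* Cover the ball of radius $1/\lambda$ in $\mathbb R^{p+1}$ by $C\lambda^{-2p-2}$ sets of diameter $\lambda$. With probability at least $1-C\lambda$, $Z_0$ lies in one whose mass is at least $\lambda^{2p+3}$. Outside a further event of probability $C\lambda$, Chebyshev's inequality gives $\#T(Z_0)\ge\lambda^{-5}/2$, and the Dvoretzky–Kiefer–Wolfowitz inequality puts the empirical distribution function of $\{\epsilon_j:j\in T(Z_0)\}$ within $\lambda^2$ of the true one. For these $j$, $|m(Z_j)-m(Z_0)|\le C\lambda$. As $f$ is bounded and Hölder, (16) follows.

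Next,

$$P(f(\epsilon)\le z)\le2z^{1/2}+P(|\epsilon|>z^{-1/2})\le Cz^c,\qquad 0<z\le1. \tag{17}$$

So at an independent $\omega_0$, outside an event of probability $O(n^{-c})$, both (16) and $f(\epsilon_0)\ge\lambda^{1/8}$ hold. Then $\tilde s$ is within $O(n^{-c})$ of the vector $2\eta^{-1}(r(\eta,0),r(0,\eta))^T$ clipped at $\pm\log n$. The exceptional event is negligible in $L^2$ because of the clipping. The clipped vector tends to $s$ in $L^2(P)$ by differentiability. □

The next lemma removes the simultaneity from the non-Gaussian factor.

**Lemma 7** *There is a random vector $b^*$ with $\|b-b^*\|=o_p(1)$ and the following properties. Up to $o(1)$ in total variation, the $\epsilon_i$ with $b_i^*\ne0$ are i.i.d. with density $f$ given $b^*$. If $R^*$ denotes $R$ with $b^*$ in place of $b$, then*

$$\sup_{|h|\le\eta^{-1/2}}\{|R(h)-R^*(h)|+|\hat R(h)-R^*(h)|\}=O_p(n^{-c}).$$

*Proof* Let $D=\{j:|\xi_j|>n^{-1/5}a\}$, so that $\pi=P(j\in D)\le Cn^{-3/5}$. Put $x_i^*=\sigma_t\sum_{j\in D}A_{ij}\xi_j/a$, and define $b^*$ from $x^*$ by (3). Then $\max_i|x_i-x_i^*|\le Cn^{-1/5}$. For large $n$, the set $B=\{i:|x_i^*|>\eta/2\}$ contains the supports of $b$ and $b^*$ and is contained in $\{i:|x_i|>\eta/4\}$.

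The event $|x_i|>\eta/4$ is independent of $\omega_i$ and, after truncation, has probability at most $C/(n\eta^2)$. So with probability tending to one, $\#B\le(\log n)^{3/4}$ and the sets $B$, $D$ and $T$ are disjoint.

Condition on $D$ and $(\omega_j)_{j\in D}$, which determine $B$ and $b^*$. The other $\omega_i$ are then i.i.d. from $P$ conditioned on an event of probability $1-\pi$. The law of those indexed by $B\cup T$ is within $(\#B+n_0)\pi=o(1)$ of a product of copies of $P$. This proves the first property.

By (16) and (17), it follows that with probability tending to one, (16) holds at every $Z_i$ with $i\in B$, and $\min_{i\in B}f(\epsilon_i)\ge(\log n)^{-C}$. Corresponding factors of $R$, $\hat R$ and $R^*$ then differ by $O_p(n^{-c})$ and are at most $(\log n)^{C}$, uniformly in $h$. There are at most $\#B$ nontrivial factors, and $(\log n)^{C\#B}=n^{o(1)}$. Telescoping the products finishes the proof. □

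**Lemma 8** *Let $b$ be nonrandom, let the $\epsilon_i$ be i.i.d. with density $f$, and fix $\theta>0$. Then $ER(h)=1$ and*

$$E\{R(h)^{1/2}-R(h')^{1/2}\}^2\le C\|b\|^2(h-h')^2. \tag{18}$$

*For each $H$, $\sup_{|h|\le H}R(h)=O_p(1)$ uniformly over $\|b\|\le1/\theta$. As $H\to\infty$, $\int_{|h|>H}R(h)\,dh\to0$ in probability, uniformly over $\theta\le\|b\|\le1/\theta$.*

*Proof* $R(h)$ is the likelihood ratio of $\epsilon+hb$ to $\epsilon$. Subadditivity of the squared Hellinger distance gives (18), and Kolmogorov's continuity criterion then bounds the supremum.

Let $\psi(y)=\operatorname{arcsinh}y-E\operatorname{arcsinh}\epsilon$, which is square integrable by (8). Let $\check h$ solve $\sum_ib_i\psi(\epsilon_i-\check hb_i)=0$. We have $\sum_ib_i\psi(\epsilon_i)=O_p(1)$, and $\sum_ib_i^21\{|\epsilon_i|\le\tau\}\ge\theta^2/2$ with probability at least $1-2P(|\epsilon|>\tau)$.

Now $\psi'$ is positive and continuous, and $\psi(\pm\infty)=\pm\infty$. So for any $K$ and $\tau$ there is an $H$ such that $|\psi(y\pm Hb_i)-\psi(y)|\ge K|b_i|$ whenever $|y|\le\tau$ and $|b_i|\le1/\theta$. By monotonicity, $\check h$ is uniformly tight. Since $\check h(\epsilon+hb)=\check h(\epsilon)+h$,

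$$E\Big[1\{|\check h|\le K\}\int_{|h|>H}R(h)\,dh\Big]=\int_{|h|>H}P(|\check h+h|\le K)\,dh\le2KP(|\check h|>H-K).$$

Let $H\to\infty$ and then $K\to\infty$. □

**Lemma 9** *For each $H$, $\int_{-H}^H|\hat L_{t,a}-L|\,dh=o_p(1)$. Moreover, $\int_{|h|>H}\hat L_{t,a}\,dh\to0$ in probability as $n\to\infty$ and then $H\to\infty$.*

*Proof* Let $\phi$ be an $\mathbb R^2$-valued function that depends on the training sample and is bounded by $C\log n$. In $\sum_iv_i^T\phi(\omega_i)$, keep $\phi$ fixed and replace $(\omega_j)_{j\in T}$ by independent copies. This changes $u$ by $O_p(n_0/\sqrt n)$ in the $\ell^1$ norm, and $\sum_{i\in T}\|v_i\|$ has the same order. So the sum changes by $O_p(n^{-1/6}\log n)$.

After the replacement, $\phi$ is independent of the sample, and it may be centred because $\sum_iv_i=0$. Lemma 3 gives

$$\sum_iv_i^T\phi(\omega_i)=O_p\Big\{\|\phi\|_P\Big(q+\eta+\sum_iv_{i2}^2\Big)^{1/2}+n^{-1/6}\log n\Big\}. \tag{19}$$

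The same bound holds for nonrandom $\phi\in L^2(P)$. Compare both $\tilde s$ and $s$ with $s$ clipped at $\pm\log n$. Lemma 6 and (19) give $\hat S-S=o_p(1)$. Lemma 6 and the law of large numbers give $\hat{\mathcal I}\to\mathcal I$, so $\hat J-J=o_p(1)$.

By Lemmas 5 and 7, $\hat L_{t,a}(h)-L(h)=o_p(1)$ for each $h$. By Lemmas 7 and 8, $\sup_{|h|\le H}\hat L_{t,a}=O_p(1)$. Together with (15) and Fubini's theorem, this proves the first claim.

All three terms of $\hat J$ are nonnegative, so $\hat J\ge c(V+\sum_iv_{i2}^2)$ with probability tending to one. Since $q\le V+O_p(\eta)$, (19) gives $\hat S^2/(\hat J+\eta)=O_p(1)$. Hence

$$\sup_{|h|\le\eta^{-1/2}}(h\hat S-h^2\hat J/2)\le\frac{\hat S^2}{2(\hat J+\eta)}+\frac12=O_p(1). \tag{20}$$

By Lemma 7 we may therefore replace $\hat R$ by $R^*$ in the tail integral.

We have $\|x-\bar x\mathbf 1\|\le\sqrt V+\|b\|$. By Lemma 1, for small $\theta$ it holds with arbitrarily high probability that $V\ge\theta^2$ or $\theta\le\|b^*\|\le1/\theta$. In the first case, the exponential factor in (5) is at most $O_p(1)e^{-|h|}$, and the tail is small because $ER(h)=1$ in Lemma 8. In the second case, use (20) and the last claim of Lemma 8. In both cases Lemma 8 is applied conditionally on $b^*$, as Lemma 7 permits. □

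**Proof of Theorem 2** Let the data have law $P_{t_0}$, where $|t_0-\rho|\le n^{-1/3}$. The estimator $\tilde\rho$ is invariant under increasing affine changes of $\xi$, so Theorem 1 gives $\tilde\rho-t_0=O_p(1/a_n)$. Also $\|Y\|\asymp\|e(t_0)\|\ge c\|A(t_0)e(t_0)\|$. By Lemma 1, $\hat a/a_n$ and its reciprocal are $O_p(1)$.

So with arbitrarily high probability, $(\hat t,\hat a)$ is one of boundedly many nonrandom admissible pairs $(t,a)$ with $t-t_0=O(1/a_n)$. For each such pair, Lemma 9 holds under $P_t$, and by contiguity under $P_{t_0}$. Since $\log L(h)=O_p(1)$ uniformly over bounded $h$, the integral of $L$ over any fixed interval of positive length is bounded away from zero in probability. Normalizing gives two conclusions under $P_{t_0}$.

(i) $\hat\Pi(|t-t_0|>K/a_n)\to0$ in probability as $n\to\infty$ and then $K\to\infty$. This is uniform in $t_0$, because the sequence $t_0$ is arbitrary and the quantity is monotone in $K$.

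(ii) Consider a nonrandom interval of length of order $1/a_n$, at distance $O(1/a_n)$ from $t_0$. The law $\hat\Pi$ conditioned on this interval merges in total variation with the oracle's posterior under the uniform prior on it.

For $t_0\in\Theta_H$, (ii) gives

$$d_{TV}(\hat\Pi,\Pi_H)\le\hat\Pi(\mathbb R\setminus\Theta_H)+o_p(1). \tag{21}$$

Take $t_0=\rho$ and apply (i). □

**Proof of Theorem 3(a)** The rate follows from (i), and contiguity was shown after Lemma 5. If $h\to0$, then Lemmas 5 and 7 and (18) give $L(h)\to1$ in probability. Scheffé's lemma gives convergence in total variation. □

**Proof of Theorem 3(b)** Let $\bar E$ denote expectation when $t_0$ is uniform on $\Theta_H$ and the data follow $P_{t_0}$. With probability $1-H^{-1/2}$, $t_0$ is at least $\sqrt H/a_n$ from the endpoints. Thus (21) and the uniformity in (i) give

$$\lim_{H\to\infty}\limsup_n\bar E\,d_{TV}(\hat\Pi,\Pi_H)=0. \tag{22}$$

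For every rule, $\mathcal R_{n,H}(d)=\bar E\int\ell_n(d,t)\Pi_H(dt)$. The excess risk of $\hat d$ is therefore at most $2\bar E\,d_{TV}(\hat\Pi,\Pi_H)+1/n$. □

**Proof of Theorem 3(c)** Under the joint law just defined, $\Pi_H((-\infty,t_0])$ is exactly uniform. By (22), it suffices to show that whenever $t-\rho=O(1/a_n)$, the law of $\hat\Pi((-\infty,t])$ under $P_t$ merges weakly with that of $\hat\Pi((-\infty,\rho])$ under $P_\rho$.

Take $a=a_n$, and indicate the base point by a superscript. By (i) and (ii), $\hat\Pi((-\infty,t])$ is approximated for large $K$ by $\int_{-K}^0L^t\big/\int_{-K}^KL^t$. Generate $P_t$ and $P_\rho$ from the same $\omega_1,\dots,\omega_n$. By (15), we need only show that $L^t(h)-L^\rho(h)=o_p(1)$ for each $h$.

Since $G(t)-G(\rho)=(t-\rho)G(t)G(\rho)$, the vector $x^t-x^\rho$ is $t-\rho$ times a sum of two designs. By Lemma 2(b),

$$\|x^t-x^\rho\|+\Big|\sum_i(x_i^t-x_i^\rho)s_1(\omega_i)\Big|=O_p(n^{-1/2}).$$

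With probability tending to one, $b^t-b^\rho$ is supported on the set $B$ of Lemma 7 for the base point $\rho$. Its entries are $O_p(n^{-1/2})$, and $\sum_{i\in B}|s_1(\omega_i)|=O_p(\log n)$. Also $\bar u^t-\bar u^\rho=O_p(1/n)$ and $\max_i|v_{i2}^t-v_{i2}^\rho|=O(1/n)$.

As $u=x-b$, it follows that $S^t-S^\rho$ and $J^t-J^\rho$ are $o_p(1)$. The telescoping bound in Lemma 7 gives $R^t(h)-R^\rho(h)=o_p(1)$. Lemma 5 completes the proof. □

**Proof of Corollary 1** Karamata's theorem gives Assumption 5, $a\asymp a_n$, and

$$\limsup_n\sum_iE\min(x_i^2,\theta^2)\le C\theta^{2-\alpha}.$$

Also $n/a^2\to0$ and $\sum_ib_iu_i\le\sum_i\min(x_i^2,\theta^2)+\eta\|x\|^2/\theta$. Hence $J=o_p(1)$, and $S=o_p(1)$ by Lemma 3. Lemmas 5 and 7 give $L(h)=R^*(h)+o_p(1)$.

Away from zero, the point process of the $\epsilon_j/a$ converges to that of the $\delta_k\Gamma_k^{-1/\alpha}$ (Resnick 1987, Chap. 3). The same holds for the $\xi_j/a$, since $\max_j|m(Z_j)|=o_p(a)$.

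With probability tending to one, the points of modulus above $\theta$ lie in distinct groups, and the other $\xi_i$ in those groups are $O_p(1)$. Each such point gives $N-1$ coordinates $b_i^*=\kappa\xi_j/a+o_p(1)$. The remaining coordinates have sum of squares $O_p(\theta^{2-\alpha})$, so by Lemma 7 and (18) their product is close to one for small $\theta$. The same bound controls the tail of the limiting product, because $\sum_k\Gamma_k^{-2/\alpha}<\infty$ almost surely. Let $n\to\infty$ and then $\theta\to0$. □
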